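\documentclass[aps,prd,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The continuum limit of signal reconstruction with spectral smoothness priors:\\
a scale anomaly and a logarithmic divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
En{\ss}lin and Frommert introduced a scale-free smoothness prior for unknown power spectra, under which the log-spectrum is a Brownian motion in log-wavenumber. We ask what the resulting filters do when a signal of finite norm and a white noise level are fixed, and the number $K$ of equally sized spectral bands tends to infinity. Let $\sigma^2$ be the prior variance per $e$-fold of the band index $i$. For a uniform response we prove the following.
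(i) With a log-normal prior on the overall amplitude, the exact posterior mean converges mode by mode, but not in mean square. On average exactly $1/\sigma^2$ noise variances escape to ever smaller scales, whatever the signal.
(ii) With the same prior, the critical filter at the global posterior maximum locks onto the spectrum $i^{-1/2}$, to logarithmic accuracy. Its squared error grows as $c_*\sigma^2\log K$, with a universal $c_*\ge 1/(2e)$. With a Jeffreys amplitude prior the same happens if $c_*\sigma^4>1$, while for $c_*\sigma^4<1$ every mode of the reconstruction tends to zero.
(iii) The squared error of the regularized PURE filter grows at least linearly in $K$, if bands contain three or more modes.
The constant in (i) also appears, in scale-averaged form, for bounded responses that do not decay with wavenumber, including masks. The later curvature prior removes this anomaly for a uniform response, but the critical filter still diverges at least logarithmically.
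\end{abstract}
\maketitle

\section{Introduction}
\subsection{The resolution problem}

A field has infinitely many degrees of freedom, and a computer represents finitely many of them. Information field theory \cite{EFK} is formulated for the continuous field, in the expectation that the grid ceases to matter once it resolves everything the data know about \cite{nifty}. For a Wiener filter with a known, summable spectrum this is so. Additional small-scale modes carry almost no prior power and are suppressed.

If the spectrum is inferred from the same data, every additional mode also votes on the spectrum. En{\ss}lin and Frommert \cite{EF} derived a family of such self-tuning filters, among them the critical filter and the parameter uncertainty renormalized estimation (PURE) filter. To close the gaps that perception thresholds leave in the spectrum, they penalized its double logarithmic slope. On a grid of 257 pixels, the regularized PURE filter came close to the Wiener filter with the true spectrum.

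Their prior was designed to contain no preferred scale. It therefore ties the modes that carry the signal to arbitrarily many modes that carry only noise. Does the reconstruction converge when the grid is refined?

\subsection{Fate of the filters}

It does not, and the three natural filters fail in different ways. We fix a signal of finite norm and measure squared errors in units of the noise variance per mode. We use $K$ bands of equal size, and the following summary is for a uniform response.
\begin{enumerate}
\item \textbf{Exact filter.} With a log-normal amplitude prior, the spectrum-marginalized posterior mean has a limit $m^*$ mode by mode. Its mean squared error tends to that of $m^*$ plus exactly $1/\sigma^2$ (Theorem~\ref{th:limit}). We call this finite remnant of the cutoff the \emph{scale anomaly}. A scale-averaged version holds for masks and inhomogeneous exposures (Theorem~\ref{th:anomaly}).
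\item \textbf{Critical filter.} At the global posterior maximum, the error grows as $c_*\sigma^2\log K$. With a Jeffreys amplitude prior there is a transition at $c_*\sigma^4=1$, below which the filter instead becomes blind to every signal (Theorem~\ref{th:critical}).
\item \textbf{PURE filter.} For bands of at least three modes, every solution of the regularized fixed point equation has an error of order at least $K$ (Theorem~\ref{th:pure}).
\end{enumerate}
The exact filter converges in mean square if and only if the prior spectrum is tilted to fall at least as fast as the inverse square root of the band index.

\subsection{Previous works}

The closest work after Ref.~\cite{EF} is that of Oppermann et al.~\cite{Opp}, who combined the critical filter with a penalty on the curvature of the log-spectrum. Their tests at fixed resolution show a slight excess of residual power on the smallest scales. We know of no theorem on the continuum limit for either prior.

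That a Bayesian estimator can degenerate under grid refinement was shown by Lassas and Siltanen for the total variation prior \cite{LS}; see Ref.~\cite{HL} for a hierarchical model. Knapik et al.~\cite{Knapik} and Dunlop, Helin and Stuart \cite{DHS} analyze Gaussian priors with finitely many unknown spectral parameters, with emphasis on the limit of rich data. Here a whole function is unknown and the noise level stays fixed. For independently fitted bands, the need to keep noise from accumulating is familiar from blockwise Stein estimation \cite{CT}.

Several of our tools are borrowed. The sum rule in Sec.~\ref{sec:sumrule} rests on Stein's identity \cite{Stein} and is a band-resolved relative of Verd\'u's formula for mismatched estimation \cite{Verdu}. The entropy and testing arguments follow Barron \cite{Barron} and Schwartz \cite{Schwartz}. The level $i^{-1/2}$ is the classical detection limit \cite{IS}. Our use of a continuum random energy and its Brownian scaling is modeled on the theory of polymers near interfaces \cite{BdH}.

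\subsection{Structure of the work}

Sec.~\ref{sec:model} defines the filters and derives the sum rule. Sec.~\ref{sec:exact} treats the exact filter, Sec.~\ref{sec:crit} the critical and PURE filters, and Sec.~\ref{sec:curv} the curvature prior. We conclude in Sec.~\ref{sec:concl}. Two lemmas are proven in the appendices.

\section{Signal inference with a smoothness prior}\label{sec:model}
\subsection{Data model}

The real signal space is an orthogonal sum of bands $i=1,2,\dots$, ordered by wavenumber. Each band has $\varrho$ modes and projector $\Pi_i$. The data are $d=Rs+n$, with Gaussian noise whitened to unit covariance. We write $j=R^\dagger d$ and $M=R^\dagger R$.

The true signal $s$ is any fixed vector of finite norm. The law of the data is $P_s$, and $\E$ is the corresponding average. By the Cameron--Martin theorem $P_s$ and $P_0$ are equivalent. Almost sure statements and limits in probability therefore need to be proven only for $s=0$.

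We call the instrument \emph{uniform} if $R=1$, and \emph{regular} if
\begin{equation}\label{eq:regular}
\|M\|<\infty\quad\text{and}\quad b:=\inf_i\Tr[(\Pi_iM\Pi_i)^2]>0 .
\end{equation}
For example, take bands of sine--cosine pairs on a torus and any bounded response $R(x)$ with $\int R^2>0$. Then $\Tr[\Pi_iM]$ is positive and independent of $i$, so the instrument is regular even if it has gaps.

At resolution $K$ we put $u_i=\log i$ and $L=\log K$. For a vector $m$ we write $m_i=\Pi_im$. Its parts in the bands with $u_i>u$ and $u_i\le u$ are $m_{>u}$ and $m_{\le u}$. All limits are $K\to\infty$ with everything else fixed. Constants $c,C>0$ never depend on $K$.

\subsection{Spectral prior and filters}

A log-spectrum $\tau$ on $[0,L]$ defines $p_i=e^{\tau(u_i)}$ and $S_\tau=\sum_{i\le K}p_i\Pi_i$. The propagator is $D_\tau=(1+S_\tau M)^{-1}S_\tau$ and the Wiener map is $D_\tau j$. The modeled data law $P_\tau$ is centered Gaussian with covariance $1+RS_\tau R^\dagger$. Its log-likelihood ratio against pure noise is
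\begin{equation}
\ell(\tau)=\tfrac12 j^\dagger D_\tau j-\tfrac12\log\det(1+S_\tau M).
\end{equation}
For a uniform instrument the Wiener map is $a_id_i$, with pass-through $a_i=p_i/(1+p_i)$. We then write $w_i=\|d_i\|^2$.

The prior energy is
\begin{equation}\label{eq:energy}
E[\tau]=\frac1{2\sigma^2}\int_0^L\tau'^2\,du+\frac{(\tau(0)-\tau_0)^2}{2t}.
\end{equation}
The first term is the smoothness energy of Ref.~\cite{EF}. In $\nu$ dimensions $i\propto k^\nu$, so their parameter is $\sigma_P^2=\nu\sigma^2$. The second term is a log-normal amplitude prior, which becomes Jeffreys prior for $t=\infty$.

For $t<\infty$ we also allow a mean slope $-\gamma$. The prior $\pi_\gamma$ is the Gaussian process with mean and covariance
\begin{equation}
\mu(u)=\tau_0-\gamma\,(u+t/\sigma^2),\qquad \Gamma(u,u')=t+\sigma^2\min(u,u').
\end{equation}
Eq.~(\ref{eq:energy}) is the case $\gamma=0$. The offset in $\mu$ is chosen so that, on $[0,L]$,
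\begin{equation}\label{eq:tilt}
d\pi_\gamma/d\pi_0\propto e^{-\gamma\tau(L)/\sigma^2}.
\end{equation}

The \emph{exact filter} is $m=\langle D_\tau j\rangle$, where $\langle\cdot\rangle$ is the posterior average. We consider it for $t<\infty$ only, since Jeffreys prior makes it trivial \cite{EF}.

The \emph{critical filter} is $m=D_{\hat\tau}j$, where $\hat\tau$ is any global maximizer of $\J=\ell-E$. For $t=\infty$ we admit the empty spectrum $\tau\equiv-\infty$, with $\J=0$ and $m=0$.

\subsection{Generic sum rule}\label{sec:sumrule}

For the exact filter, let $\bar\tau(u)=\E\langle\tau(u)\rangle$ and
\begin{equation}
h_i=\E\,[m_i^\dagger M(m-s)],\qquad F(u)=\sum_{u_i>u}h_i,\qquad F_{\rm tot}=\sum_ih_i .
\end{equation}
For a uniform instrument and $s=0$, $F(u)$ is the noise power that the filter lets through beyond the scale $u$. We claim that for any Gaussian prior
\begin{equation}\label{eq:general}
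\bar\tau(u)=\mu(u)-\tfrac12\sum_i\Gamma(u,u_i)\,h_i .
\end{equation}
For $\pi_\gamma$ this reads
\begin{equation}\label{eq:sumrule}
\bar\tau(0)=\mu(0)-\frac t2F_{\rm tot},\qquad \bar\tau'(u)=-\gamma-\frac{\sigma^2}2F(u).
\end{equation}
The log-spectrum thus behaves as an elastic string, and $F/2$ is the force that the data exert on it.

To prove Eq.~(\ref{eq:general}), let $\partial_i=\partial/\partial\tau(u_i)$. Gaussian integration by parts in $\tau$ gives $\langle\tau(u)\rangle=\mu(u)+\sum_i\Gamma(u,u_i)\langle\partial_i\ell\rangle$. Now $e^\ell$ is the average of $\exp(j^\dagger z-z^\dagger Mz/2)$ over $z=S_\tau^{1/2}\xi$ with white $\xi$, and $\partial_iz=z_i/2$. Hence
\begin{equation}\label{eq:score}
2\langle\partial_i\ell\rangle=\langle z_i^\dagger(j-Mz)\rangle=m_i^\dagger(j-Mm)-\Tr[\Pi_iMD],
\end{equation}
where $D=\partial m/\partial j$ is the posterior covariance of $z$. Stein's identity gives $\E[m_i^\dagger(j-Ms)]=\E\,\Tr[\Pi_iMD]$. Therefore $2\E\langle\partial_i\ell\rangle=-h_i$, as claimed.

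Both integrations by parts are legitimate. At fixed $K$, the posterior density relative to the prior is bounded by the exponential of a quadratic in $j_{\le L}$. The prior has Gaussian tails, so all posterior moments of $p$ and $z$ grow at most exponentially in $\|j_{\le L}\|$.

\section{The exact filter}\label{sec:exact}
\subsection{The scale anomaly}

The sum rule suggests the answer. The data exclude spectra above the detection limit $p_i\sim i^{-1/2}$. A string that prefers the slope $-\gamma>-1/2$ must be bent to the slope $-1/2$. By Eq.~(\ref{eq:sumrule}) this requires $F$ to equal
\begin{equation}
\A=\max(1-2\gamma,0)/\sigma^2 .
\end{equation}
The next two theorems make this precise.

\begin{theorem}\label{th:anomaly}
For a regular instrument and the prior $\pi_\gamma$ with $t<\infty$, the exact filter satisfies
\begin{equation}
\frac1L\int_0^L\big(F(u)-\A\big)^2du\longrightarrow0 .
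\end{equation}
If $\gamma<1/2$, no subsequence of the maps $m$ converges in mean square.
\end{theorem}

\begin{theorem}\label{th:limit}
Let in addition the instrument be uniform. There is a map $m^*(d)$ with $\E\|m^*\|^2<\infty$ such that, for every $0<x<1$,
\begin{equation}
\E\|m_{\le xL}-m^*\|^2\to0,\qquad \E\|m_{>xL}\|^2\to\A .
\end{equation}
Consequently
\begin{equation}
\E\|m-s\|^2\longrightarrow\E\|m^*-s\|^2+\A .
\end{equation}
The map $m^*$ is the same for all $\gamma\le1/2$.
\end{theorem}

For the prior of Ref.~\cite{EF} the anomaly is $\nu/\sigma_P^2$. It does not depend on $s$, $\varrho$, $t$ or $\tau_0$.

\subsection{Upper bound on the force}\label{sec:upper}

We compare two joint laws of $(\tau,d)$. Under $P_{\rm mod}$, $\tau$ is drawn from the prior and $d$ from $P_\tau$. Under $\tilde P$, $d$ is drawn from $P_s$ and $\tau$ from the posterior. Their relative entropy $\Delta=\KL(\tilde P\|P_{\rm mod})$ equals that of their data marginals. The Gibbs variational inequality states that
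\begin{equation}\label{eq:gibbs}
\int f\,d\tilde P\le\Delta+\log\int e^f\,dP_{\rm mod}.
\end{equation}
Take $g=\bar\tau-\mu$ and $f=\sigma^{-2}\int g'\,d(\tau-\mu)$. This gives $\int g'^2\le2\sigma^2\Delta$, that is,
\begin{equation}\label{eq:F2}
\int_0^LF^2\,du\le8\Delta/\sigma^2 .
\end{equation}

Relative entropy decreases under marginalization. Hence, for any law $\pi'$ of $\tau$,
\begin{equation}\label{eq:resolv}
\Delta\le\KL(\pi'\|\pi_\gamma)+\int\KL(P_s\|P_\tau)\,d\pi' .
\end{equation}
Since $\log(1+y)-y/(1+y)\le y^2/2$ for $y\ge0$, we have
\[
\KL(P_s\|P_\tau)\le\tfrac12s^\dagger Ms+\tfrac\varrho4\|M\|^2\sum_{i\le K}p_i^2 .
\]

Fix $\gamma'>1/2$. Brownian motion grows sublinearly, so $\sum_{i\ge1}p_i^2<\infty$ almost surely under $\pi_{\gamma'}$. Choose $C$ such that $\sum_{i\le K}p_i^2\le C$ has probability at least $1/2$ for all $K$. Let $\pi'$ be $\pi_{\gamma'}$ conditioned on this event.

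Under $\pi_{\gamma'}$, the variable $\log(d\pi_{\gamma'}/d\pi_\gamma)$ is Gaussian with mean $H=(\gamma'-\gamma)^2(t+\sigma^2L)/(2\sigma^4)$ and variance $2H$. By Cauchy--Schwarz, conditioning raises its mean by at most $2\sqrt H$. Thus
\begin{equation}\label{eq:Delta}
\Delta\le H+2\sqrt H+O(1).
\end{equation}
If $\gamma>1/2$, we take $\gamma'=\gamma$ and find $\int F^2=O(1)$. Otherwise we let $\gamma'\downarrow1/2$. In all cases $\Delta=O(L)$ and
\begin{equation}\label{eq:upper}
\int_0^LF^2\,du\le\A^2L+o(L).
\end{equation}

\subsection{The detection limit}

We next show that
\begin{equation}\label{eq:wall}
\bar\tau(L)\le-L/2+o(L).
\end{equation}
Fix $0<\eps<1/2$ and put $q=K^{-1/2+\eps}$. Let $\Pi$ project on the bands $K/2<i\le K$, and let $\Omega$ be the event that $p_i\ge q$ in all of them. Consider the excess power $Y=\|\Pi j\|^2-\Tr[\Pi M]$. We have $\E Y^2=O(K)$, so $P_s(Y>bqK/4)\to0$.

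For $\tau\in\Omega$, the covariance of $\Pi j$ under $P_\tau$ is at least $B=\Pi M\Pi+q(\Pi M\Pi)^2$. By regularity, $\Tr B\ge\Tr[\Pi M]+bqK/2$ and $\Tr B^2=O(K)$. For $\lambda>0$,
\[
\int e^{-\lambda\|\Pi j\|^2}dP_\tau\le\det(1+2\lambda B)^{-1/2}\le e^{-\lambda\Tr B+\lambda^2\Tr B^2}.
\]
Optimizing over $\lambda$ gives $P_\tau(Y\le bqK/4)\le\exp(-cK^{2\eps})$.

Now apply Eq.~(\ref{eq:gibbs}) to $cK^{2\eps}$ times the indicator of $\Omega\cap\{Y\le bqK/4\}$. This event has $\tilde P$-probability at most $(\Delta+\log2)/(cK^{2\eps})$. Therefore $\tilde P(\Omega)\to0$.

Let $\omega$ be the oscillation of $\tau$ on $[L-\log2,L]$. Under the prior, $\omega$, $\tau(0)$ and $(\tau(L)-\mu(L))/\sqrt L$ have Gaussian tails, uniformly in $K$. By Eq.~(\ref{eq:gibbs}), their second moments under $\tilde P$ are $O(L)$. Outside $\Omega$ we have $\tau(L)\le\log q+\omega$. Thus
\[
\bar\tau(L)\le(1-\tilde P(\Omega))\log q+O(\sqrt L)+O(L)\,\tilde P(\Omega)^{1/2}.
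\]
Letting $\eps\downarrow0$ proves Eq.~(\ref{eq:wall}).

We have also found that $\bar\tau(0)=O(\sqrt L)$. Integrating the sum rule therefore gives $\int_0^LF\ge(1-2\gamma)L/\sigma^2-o(L)$. Together with Eq.~(\ref{eq:upper}), this yields $\int_0^L(F-\A)^2=o(L)$.

If a subsequence of the maps converged in mean square, then $\E\|m_{>L/2}\|^2\to0$ along it. Cauchy--Schwarz would give $F\to0$ uniformly on $[L/2,L]$, which forces $\A=0$. This proves Theorem~\ref{th:anomaly}.

\subsection{The limit map}

Let the instrument be uniform. Then $m_i=\alpha_id_i$ with $\alpha_i=\langle a_i\rangle\in[0,1]$. The function
\begin{equation}\label{eq:G}
G(u):=\E\|(m-s/2)_{>u}\|^2=F(u)+\tfrac14\|s_{>u}\|^2
\end{equation}
is non-increasing. By Theorem~\ref{th:anomaly}, its averages over $[0,xL]$ and $[xL,L]$ both tend to $\A$. Hence $G(xL)\to\A$, and so $\E\|m_{>xL}\|^2\to\A$. It remains to treat the lower bands. We display $K$ and $\gamma$ as superscripts.

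\emph{Steep priors, $\gamma>1/2$.} Under the model, $\alpha_i^{K,\gamma}$ is a bounded martingale in $K$, so it converges almost surely. Kakutani's theorem \cite{Kakutani} says that white noise is equivalent to the product Gaussian with variances $1+p_i$ whenever $\sum p_i^2<\infty$. The convergence therefore also holds $P_s$-almost surely. Since $\int F^2=O(1)$,
\[
G(u)\le\frac1u\int_0^uG\le\frac C{\sqrt u}+\frac1{4u}\int_0^u\|s_{>u'}\|^2du' .
\]
This vanishes as $u\to\infty$, uniformly in $K$. Thus $m^{K,\gamma}$ converges in mean square to a map $m^\gamma$, with $m^\gamma_i=\alpha_i^\gamma d_i$. This is Theorem~\ref{th:limit} for $\gamma>1/2$.

\emph{Shallow priors, $\gamma\le1/2$.} We use the FKG inequality \cite{FKG}: if a smooth log-density on $\mathbb R^K$ has non-negative mixed second derivatives, then increasing functions are non-negatively correlated. The posterior of $(\tau(u_i))_i$ has this property. Indeed, $\ell$ is a sum of single-band terms, and the prior couples neighbors attractively.

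By Eq.~(\ref{eq:tilt}), $\alpha_i^{K,\gamma}$ and $\langle\tau(0)\rangle$ are therefore non-increasing in $\gamma$. Let $\gamma'>1/2$. The first sum rule in Eq.~(\ref{eq:sumrule}) turns the monotonicity of $\bar\tau(0)$ into
\[
\E\|m^{K,\gamma}-s/2\|^2\le\E\|m^{K,\gamma'}-s/2\|^2+2(\gamma'-\gamma)/\sigma^2 .
\]
Subtracting $G(xL)\to\A$ gives
\begin{equation}\label{eq:norm}
\limsup_K\E\|(m^{K,\gamma}-s/2)_{\le xL}\|^2\le\E\|m^{\gamma'}-s/2\|^2+(2\gamma'-1)/\sigma^2 .
\end{equation}

Let $\alpha_i^*$ be the increasing limit of $\alpha_i^{\gamma'}$ along a sequence $\gamma'\downarrow1/2$, and put $m_i^*=\alpha_i^*d_i$. This does not depend on $\gamma$. Monotonicity gives $\alpha_i^*\le\liminf_K\alpha_i^{K,\gamma}$. Fatou's lemma and Eq.~(\ref{eq:norm}) then show that $\E\|m^*\|^2<\infty$. By dominated convergence, the right side of Eq.~(\ref{eq:norm}) may be replaced by $\E\|m^*-s/2\|^2$.

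For $s=0$, Fatou's lemma also gives $\liminf_K\E[m^{*\dagger}m^{K,\gamma}_{\le xL}]\ge\E\|m^*\|^2$. Expanding the square, we find $\E\|m^{K,\gamma}_{\le xL}-m^*\|^2\to0$. In particular $\alpha_i^{K,\gamma}\to\alpha_i^*$ in probability under $P_0$, and hence under every $P_s$.

For general $s$, each band therefore converges in mean square. The bounded sequence $(m^{K,\gamma}-s/2)_{\le xL}$ thus converges weakly to $m^*-s/2$ in the Hilbert space of square-integrable maps. The upper limit of its norms is at most the norm of its limit, so it converges strongly. This proves Theorem~\ref{th:limit}.

\subsection{Instruments with a beam}

Deconvolution amplifies the anomaly. Let $R=\sum_ii^{-\beta/2}\Pi_i$, with $\beta>0$ and $\gamma+\beta<1/2$. Then $Rm$ is the exact filter of a uniform instrument for the signal $Rs$, with prior slope $-(\gamma+\beta)$ and a shifted $\tau_0$. Theorem~\ref{th:limit} gives $\E\|m\|^2\ge cK^{x\beta}$ for every $x<1$ and large $K$. Thus
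\begin{equation}
\E\|m-s\|^2\ge K^{\beta-o(1)} .
\end{equation}

\section{The critical and PURE filters}\label{sec:crit}
\subsection{Divergence or blindness}

Throughout this section the instrument is uniform.

\begin{theorem}\label{th:critical}
There is a universal constant $c_*\in[1/(2e),\infty)$ such that, almost surely, the critical filter with the prior (\ref{eq:energy}) behaves as follows.

(a) Suppose that $t<\infty$, or that $t=\infty$ and $c_*\sigma^4>1$. Then, for $0<x\le1$,
\begin{equation}
\|m_{\le xL}\|^2=c_*\sigma^2xL+o(L),\qquad \max_{i\le K}\big|\log a_i+\tfrac12\log i\big|=o(L).
\end{equation}
In particular, $\|m-s\|^2\sim c_*\sigma^2\log K$.

(b) Suppose that $t=\infty$ and $c_*\sigma^4<1$. Then $\max_ia_i\le K^{-1/2+o(1)}$. In particular, $m_i\to0$ for every $i$, however strong the signal.
\end{theorem}

The value $\sigma=2$ used in Ref.~\cite{EF} falls under (a), since $16/(2e)>1$.

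\subsection{Effective Hamiltonian at the detection limit}

Let $W$ be a Brownian motion. For a function $\phi\in H^1(I)$ on an interval $I$, put $y=e^\phi$ and
\[
X_I=\int_Iy\,dW,\qquad Q_I=\int_Iy^2du,\qquad U_I=\int_I\phi'^2du .
\]
The first integral is defined pathwise, by parts. We omit the index if $I=[0,L]$, and we write $Z=1+Q+U$. The negative ground state energy is
\begin{equation}
V_I(\theta,\sigma)=\sup_\phi\Big[X_I-\frac\theta2Q_I-\frac{U_I}{2\sigma^2}\Big]\ge0 .
\end{equation}

\begin{lemma}\label{lem:ground}
There is $v\in[1/(16e),\infty)$ such that, for each $\theta,\sigma>0$, almost surely
\[
V_{[0,L]}=v\sigma^2\theta^{-2}L+o(L),\qquad V_I\le v\sigma^2\theta^{-2}|I|+o(L).
\]
The second bound is uniform over $I\subset[0,L]$ with $|I|\ge1$.
\end{lemma}

The proof is in Appendix~\ref{app:ground}, and we set $c_*=8v$. Applying the lemma to $\pm W$ gives, for $L\ge1$ and every $\eps>0$,
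\begin{equation}\label{eq:apriori}
|X|\le\eps Z+C_\eps L .
\end{equation}
Here and below constants may depend on the noise realization, but not on $\phi$. On a unit interval, $\max y\le\int(y+|y'|)\le\sqrt Q+\sqrt{QU}$. Hence also
\begin{equation}\label{eq:maxy}
\max y\le Z .
\end{equation}

To connect this to the filter, we measure the pass-through $a=e^\tau/(1+e^\tau)$ in units of the detection limit:
\begin{equation}\label{eq:y}
y(u)=e^{\phi(u)}=\sqrt{\varrho/2}\;e^{u/2}a(u).
\end{equation}

\begin{lemma}\label{lem:coupling}
For $s=0$, the data can be coupled to $W$ such that the following holds almost surely. For every $\eps>0$, all $K\ge3$ and all $\tau\in H^1[0,L]$, the differences
\[
\tfrac12\sum_{i\le K}a_i(w_i-\varrho)-X,\qquad \varrho\sum_{i\le K}a_i^2-2Q,\qquad \sum_{i\le K}a_i^2w_i-2Q
\]
are at most $\eps Z+C_\eps$ in modulus.
\end{lemma}

The proof is in Appendix~\ref{app:coupling}. With $\chi(a)=-a-\log(1-a)$, we have the exact relations
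\begin{equation}\label{eq:exactrel}
\ell=\tfrac12\sum_ia_i(w_i-\varrho)-\tfrac\varrho2\sum_i\chi(a_i),\qquad (1-a)\tau'=\phi'-\tfrac12 .
\end{equation}
Moreover $a^2/2\le\chi(a)\le a^2/(2-2a)$. Consequently
\begin{equation}\label{eq:Jupper}
\J\le X-\frac Q2-\frac1{2\sigma^2}\int_0^L(\phi'-\tfrac12)^2du-\frac{(\tau(0)-\tau_0)^2}{2t}+\eps Z+C_\eps .
\end{equation}
The net gain per unit length of following the detection limit will turn out to be
\[
\kappa=v\sigma^2-\frac1{8\sigma^2}=\frac{c_*\sigma^4-1}{8\sigma^2}.
\]

\subsection{The maximizing spectrum}

We now prove Theorem~\ref{th:critical}, for which we may take $s=0$.

\emph{A trial spectrum.} We first show that
\begin{equation}\label{eq:Jlower}
\max\J\ge\kappa L-o(L).
\end{equation}
Choose $\phi$ within $1$ of the supremum $V_{[0,L]}(1,\sigma)$. By Eqs.~(\ref{eq:apriori}) and (\ref{eq:maxy}), both $Z$ and $\max y$ are $O(L)$. For small $\delta>0$ put
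\[
\tilde y=\min\big(y+1/L,\ \delta\sqrt{\varrho/2}\,e^{u/2}\big).
\]
For large $L$, the second entry is active only within $I_0=[0,\sqrt L]$. Thus $\tilde Q\le Q+O(1)$, $\tilde U\le U+\sqrt L$ and $|\tilde\phi|=O(\log L)$.

We also have $\tilde X-X=o(L)$. On $I_0$, both integrals are $o(L)$ by Eq.~(\ref{eq:apriori}) for that interval. Outside $I_0$, they differ by $(W(L)-W(\sqrt L))/L$.

Through Eq.~(\ref{eq:y}), $\tilde y$ defines a spectrum with $a\le\delta$ and $\tau(0)=O(\log L)$. By Eq.~(\ref{eq:exactrel}) and Lemma~\ref{lem:coupling}, it has
\[
\J\ge\tilde X-\frac{\tilde Q}{2(1-\delta)}-\frac{\tilde U+L/4}{2\sigma^2(1-\delta)^2}-o(L)\ge\kappa L-C\delta L-o(L).
\]
Letting $\delta\downarrow0$ proves Eq.~(\ref{eq:Jlower}).

\emph{Bounds on a maximizer.} From now on $\phi$ belongs to a maximizer. The empty spectrum satisfies (b), and Eq.~(\ref{eq:Jlower}) excludes it when $\kappa>0$. We may therefore assume that $\phi$ is finite.

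Since $(\phi'-\frac12)^2\ge\frac12\phi'^2-\frac14$, Eqs.~(\ref{eq:apriori}), (\ref{eq:Jupper}) and (\ref{eq:Jlower}) give $Z=O(L)$. For $t<\infty$ they also give $\tau(0)=O(\sqrt L)$. Hence the errors in Lemma~\ref{lem:coupling} are $o(L)$, and $\phi\le O(\log L)$.

Let $u_0$ be the first point of $[0,L-1]$ at which $y\ge1/L$, or $L-1$ if there is none. Integration by parts gives
\[
|X_{[0,u_0]}|\le L^{-1}\big(2+\sqrt{LU}\big)\max_{[0,L]}|W|=o(L).
\]
Further, $\phi(L)-\phi(u_0)$ is at most $O(\log L)$ if $y(u_0)\ge1/L$, and at most $\sqrt U$ otherwise. We expand the square in Eq.~(\ref{eq:Jupper}) on $[u_0,L]$ and apply Lemma~\ref{lem:ground} there. The result is
\begin{equation}\label{eq:split}
\J\le\kappa\,(L-u_0)-\frac1{2\sigma^2}\int_0^{u_0}\big[(\log a)'\big]^2du+o(L).
\end{equation}

\emph{Case (b).} Here $\kappa<0$ and $\J\ge0$. Eq.~(\ref{eq:split}) forces $u_0=L-o(L)$ and makes the integral $o(L)$. By Cauchy--Schwarz, $\log a$ varies by $o(L)$ on $[0,u_0]$. On $[u_0,L]$ we have $\log a\le-u_0/2+O(\log L)$. Thus $\log a\le-L/2+o(L)$ everywhere.

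\emph{Case (a).} We have $\phi(0)\ge-o(L)$. For $t<\infty$ this follows from $\tau(0)=O(\sqrt L)$. For $t=\infty$ and $\kappa>0$, Eqs.~(\ref{eq:Jlower}) and (\ref{eq:split}) give $u_0=o(L)$, and then $\phi(0)\ge-\log L-\sqrt{u_0U}$.

Expanding the square in Eq.~(\ref{eq:Jupper}) on all of $[0,L]$ and using Eq.~(\ref{eq:Jlower}) now gives
\[
X-\frac Q2-\frac U{2\sigma^2}\ge v\sigma^2L-o(L).
\]
Let $I=[0,xL]$. The left side is at most $V_I(\theta,\sigma)+\frac{\theta-1}2Q_I+V_{[xL,L]}(1,\sigma)$, where the last term is absent for $x=1$. By Lemma~\ref{lem:ground},
\[
(\theta-1)\,Q_I\ge2v\sigma^2xL\,(1-\theta^{-2})-o(L).
\]
Letting rational $\theta$ tend to $1$ from both sides yields $Q_I=4v\sigma^2xL+o(L)$. By monotonicity this holds uniformly in $x$. Lemma~\ref{lem:coupling} at resolution $\lfloor K^x\rfloor$ then gives $\|m_{\le xL}\|^2=8v\sigma^2xL+o(L)$.

Finally, for large $L$, every subinterval of length $\eps L$ contains a point with $y^2\ge v\sigma^2$. Hence $\phi\ge-C-\sqrt{\eps LU}$ everywhere. As $\eps$ is arbitrary, $\max|\phi|=o(L)$. This proves Theorem~\ref{th:critical}.

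\subsection{Regularized PURE filter}

The regularized PURE filter of Ref.~\cite{EF} uses a solution of $\beta_i(\tau)=(T\tau)_i$. Here $T$ is the symmetric matrix of the discretized smoothness energy. For a uniform instrument their flow function is
\[
\beta_i=\frac{\varrho+2}{2\varrho}(1-a_i)(a_iw_i+\varrho)-\frac{\varrho+1}2 .
\]

\begin{theorem}\label{th:pure}
Let the instrument be uniform, let $\varrho\ge3$, and let $T$ be any symmetric matrix that annihilates constants. Almost surely, every sequence of solutions has
\[
\liminf_K\frac{\|m-s\|^2}K\ge\frac{\varrho-2}{(\varrho+2)^2}.
\]
\end{theorem}

To see this, sum the equations over $i$, which gives $\sum_i\beta_i=0$. Dropping the non-negative terms $(1-a_i)a_iw_i$ leaves $\sum_ia_i\ge K/(\varrho+2)$. By Cauchy--Schwarz, $\|m\|^2\ge(\sum_ia_i)^2/\sum_iw_i^{-1}$. For $s=0$ the law of large numbers gives $\sum_iw_i^{-1}\sim K/(\varrho-2)$, and the theorem follows. The smoothness force can move the safety margin of PURE between bands, but it cannot reduce its total.

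\section{The curvature prior}\label{sec:curv}

A penalty on curvature makes the slope $-1/2$ available at bounded cost. Consider
\begin{equation}\label{eq:curv}
E[\tau]=\frac1{2\sigma^2}\int_0^L\tau''^2\,du+\frac{(\tau(0)-\tau_0)^2+\tau'(0)^2}{2t}.
\end{equation}
For $t=\infty$ this is the prior of Ref.~\cite{Opp}, written for our bands.

\begin{theorem}\label{th:curv}
Adopt the prior (\ref{eq:curv}).

(a) For a uniform instrument and $t<\infty$, the exact filter has $\E\|m_{>xL}\|^2\to0$ for every $0<x<1$. Moreover $\E\|m-s\|^2=O((\log\log K)^{3/2})$.

(b) For a regular instrument and $0<t\le\infty$, there is $c>0$ such that, with probability tending to one, every global maximizer of $\J$ gives $\|m-s\|^2\ge c\log K$.
\end{theorem}

A maximizer always exists for $t<\infty$. For $t=\infty$ we do not assert its existence.

\emph{Proof of (a).} The prior is an integrated Brownian motion. Shifting it by $-(1+u)^{3/2}\log(2+u)$ makes $\sum p_i^2$ almost surely finite. The relative entropy of this shift is $H=O(\log^3L)$. The argument for Eq.~(\ref{eq:Delta}) gives $\Delta=O(\log^3L)$.

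For this prior $\Gamma(0,u')=t$ and $\partial_u^2\Gamma(u,u')=\sigma^2\max(u'-u,0)$. Eq.~(\ref{eq:general}) becomes
\[
\bar\tau(0)=\tau_0-\frac t2F_{\rm tot},\qquad \bar\tau''(u)=-\frac{\sigma^2}2\int_u^LF .
\]
Eq.~(\ref{eq:gibbs}) with linear $f$ gives $(\bar\tau(0)-\tau_0)^2\le2t\Delta$ and $\int\bar\tau''^2\le2\sigma^2\Delta$. The first inequality bounds $\E\|m-s/2\|^2=F_{\rm tot}+\|s\|^2/4$ by $O(\log^{3/2}L)$.

For $u\le xL/2$, Eq.~(\ref{eq:G}) gives $\int_u^LF\ge\frac12xL\,G(xL)-o(L)$. The second inequality therefore forces $G(xL)\to0$.

\emph{Proof of (b).} A maximizer is stationary under adding a constant to $\tau$. Put $\zeta=\tau(0)-\tau_0$. Eq.~(\ref{eq:score}) at fixed $\tau$ then reads
\[
j^\dagger m-m^\dagger Mm-\Tr[D_\tau M]=2\zeta/t .
\]
Since $\Tr[D_\tau M]\le\log\det(1+S_\tau M)$, it follows that
\begin{equation}
2\J\le m^\dagger Mm+(2\zeta-\zeta^2)/t\le m^\dagger Mm+1/t .
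\end{equation}
It suffices to construct, for $s=0$, a spectrum with $\J\ge cL$.

For $f\ge0$ put $Y[f]=\sum_{i\le K}f(u_i)\,i^{-1/2}(\|j_i\|^2-\Tr[\Pi_iM])$. By Eq.~(\ref{eq:regular}), its variance lies between two constants times $\sum_if(u_i)^2/i$. Fix a smooth non-zero bump $0\le\psi\le1/2$ supported in $(0,1)$. Put $\psi_k(u)=\psi(u/\Lambda-k)$ for $0\le k<\lfloor L/\Lambda\rfloor$.

A centered Gaussian quadratic form satisfies $\E Y^4\le15(\E Y^2)^2$. Hence $\E|Y[\psi_k]|\ge c\sqrt\Lambda$ for all $k$, once $\Lambda$ is large. Choose
\[
e^{\tau(u)}=\eta\,e^{-u/2}\Big(1+\sum_k\mathrm{sign}(Y[\psi_k])\,\psi_k(u)\Big).
\]
Its prior energy is at most $CL\Lambda^{-4}+O(1)$. From $D_\tau\ge S_\tau-S_\tau MS_\tau$ and $\log\det(1+S_\tau M)\le\Tr[S_\tau M]$ we get
\[
2\ell\ge\eta\,Y[1]+\eta\sum_k|Y[\psi_k]|-4\eta^2\|M\|\sum_{i\le K}\|j_i\|^2/i .
\]
The right side has variance $O(L)$, by the Gaussian Poincar\'e inequality. Its mean is at least $(c\eta\Lambda^{-1/2}-C\eta^2)L-O(1)$, with $c$ and $C$ independent of $\eta$ and $\Lambda$.

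Taking $\eta$ to be a small multiple of $\Lambda^{-1/2}$ gives a gain of order $L/\Lambda$. For a large fixed $\Lambda$ this exceeds the prior energy by a multiple of $L$, with probability tending to one. This proves (b).

\section{Conclusions}\label{sec:concl}

A scale-free smoothness prior does not make spectrum-adaptive reconstruction independent of resolution. For a uniform instrument, the slope prior of Ref.~\cite{EF} and a proper amplitude prior, marginalizing the spectrum leaves the finite anomaly $1/\sigma^2$. Maximizing over the spectrum costs $c_*\sigma^2$ per $e$-fold of modes. Both maps are Wiener filters with a data-dependent spectrum, so the difference lies entirely in how that spectrum is chosen.

For the exact filter with a uniform instrument there is a simple remedy. A prior slope $\gamma\ge1/2$, that is $P(k)\propto k^{-\nu/2}$ or steeper, gives convergence in mean square. This is weaker than asking the prior to have finite total power. The choice $\gamma=1/2$ keeps the limit map $m^*$ and only removes the anomaly.

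Our statements are asymptotic in $\log K$, and we have not quantified them on practical grids. For the critical filter they concern the global maximum, which an iteration need not reach. The value of $c_*$ remains open, as does the question whether the exact filter with the curvature prior converges in mean square.

\appendix

\section{The ground state energy}\label{app:ground}

We prove Lemma~\ref{lem:ground}. Let $1\le|I|\le2$, and let $h$ be the $\frac13$-H\"older constant of $W$ on $I$. Split $W$ into its linear interpolant on a uniform mesh of width $\delta$ and a remainder. Integrating the remainder by parts gives
\[
|X_I|\le Ch\Big(\delta^{-2/3}\int_Iy+\delta^{1/3}\int_I|y'|\Big)\le Ch\,Q_I^{1/2}\big(\delta^{-2/3}+\delta^{1/3}U_I^{1/2}\big).
\]
For $\delta$ of order $(1+U_I)^{-1/2}$, this is at most $ChQ_I^{1/2}(1+U_I)^{1/3}$. Maximizing over $Q_I$ and $U_I$ yields $V_I\le C(1+h^6)$.

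The supremum has free boundary values, so $V$ is subadditive over adjacent intervals. H\"older constants of $W$ on intervals of fixed length have Gaussian tails. Hence $V_{[0,1]}$ is integrable. By Borel--Cantelli, $V_I=o(L)$ uniformly over intervals in $[0,L+2]$ whose length lies between $1$ and any fixed bound.

Kingman's theorem \cite{Kingman} states that a non-negative, integrable, stationary and ergodic subadditive process grows linearly, almost surely and in mean. Thus $V_{[0,L]}/L$ converges to a finite constant $v(\theta,\sigma)$ along the integers. The preceding estimate extends this to real $L$.

For the uniform bound, cut $I$ into blocks $[k\Lambda,(k+1)\Lambda]$ and at most two leftover pieces of bounded length at least $1$. The strong law of large numbers for the blocks gives $V_I\le|I|\,\E V_{[0,\Lambda]}/\Lambda+o(L)$. Then let $\Lambda\to\infty$.

To find the parameter dependence, put $\lambda=\sigma^2/\theta$ and substitute
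\[
y(u)=\lambda^{1/2}\theta^{-1}\tilde y(\lambda u),\qquad W(u)=\lambda^{-1/2}\tilde W(\lambda u).
\]
This shows that $V_{[0,L]}(\theta,\sigma)$ has the law of $\theta^{-1}V_{[0,\lambda L]}(1,1)$. Hence $v(\theta,\sigma)=v\sigma^2/\theta^2$, with $v=v(1,1)$.

For the lower bound, extend $W$ to the real line and try
\[
\phi(u)=\log\eta+g\int e^{-k|u-u'|}\,dW(u'),\qquad g^2=k/2 .
\]
This stationary Gaussian process has variance $1/2$. Per unit length,
\[
\E X=\eta g\,e^{1/4},\qquad \E Q=\eta^2e,\qquad \E U=k^2/2 ,
\]
where the first identity is Gaussian integration by parts. Optimizing over $\eta$ gives $v\ge(ke^{-1/2}-k^2)/4$. At $k=1/(2\sqrt e)$ this equals $1/(16e)$.

\section{From bands to white noise}\label{app:coupling}

We prove Lemma~\ref{lem:coupling}. The variables $w_i-\varrho$ are independent and identically distributed, with mean $0$, variance $2\varrho$ and an exponential moment. For such variables the Koml\'os--Major--Tusn\'ady theorem \cite{KMT} provides a Brownian motion $\mathcal B$ with
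\begin{equation}\label{eq:kmt}
\sum_{i\le x}(w_i-\varrho)=\sqrt{2\varrho}\,\mathcal B(x)+O(\log x)\quad\text{almost surely.}
\end{equation}
Then $W(u)=\int_1^{e^u}x^{-1/2}d\mathcal B(x)$ is a Brownian motion. In the variable $x=e^u$,
\[
X=\sqrt{\varrho/2}\int_1^Ka\,d\mathcal B,\qquad 2Q=\varrho\int_1^Ka^2\,dx .
\]

Let $r(x)=O(x^{1/6})$, and let $f$ be $a$ or $a^2$. Since $|df/du|\le2a|\phi'-\frac12|$, integration by parts gives
\[
\Big|\int_1^Kf\,dr\Big|\le C\Big[1+e^{L/6}a(L)+\int_0^Le^{u/6}a\,(1+|\phi'|)\,du\Big].
\]
From $a\le\sqrt a$ we get $e^{u/6}a\le Ce^{-u/12}\sqrt y$. H\"older's inequality and Eq.~(\ref{eq:maxy}) bound the right side by $CZ^{3/4}\le\eps Z+C_\eps$.

Taking for $r$ the remainder in Eq.~(\ref{eq:kmt}) proves the first estimate. Taking $r(x)=\lfloor x\rfloor-x$ proves the second.

For the third, it remains to bound $\sum_ia_i^2(w_i-\varrho)$. Let $\mathcal B_1$ interpolate $\mathcal B$ linearly between the nodes $k^{4/3}$, whose spacing is of order $x^{1/4}$. By Borel--Cantelli, $\mathcal B$ oscillates by $O(x^{1/8}\log x)$ between neighboring nodes. Thus $\mathcal B-\mathcal B_1=O(x^{1/6})$ and $\mathcal B_1'(x)\to0$.

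Up to an error already bounded, the sum equals $\sqrt{2\varrho}\int_1^Ka^2\mathcal B_1'\,dx$. Since $a\le1$ and $\mathcal B_1'\to0$, this is at most $\eps Q+C_\eps$ in modulus.

\end{document}
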